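# Unbounded Timeout Synthesis under Partial Observation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-delay continuous-time Markov chains are Markov chains equipped with one alarm clock. Brázdil, Korenčiak, Krčál, Novotný and Řehák showed how to synthesize near-optimal timeouts when indistinguishable states must share a timeout, provided that all cost rates are positive and all timeouts lie between given positive bounds. They left open the problem without bounds, and the complexity of the problem with bounds in binary. We solve both problems, for arbitrary non-negative costs.

Without bounds, every near-optimal solution may contain a timeout that is a tower of exponentials of height linear in the number of states. Nevertheless, the optimal expected total cost can be approximated, and near-optimal timeouts computed in succinct form, in polynomial space. The approximate threshold problem is in $\mathrm{NP}^{\mathrm{PosSLP}}$, also for reachability probability and long-run average cost. For total cost with finite upper bounds it is NP-complete. Finally, without bounds the exact threshold problem is undecidable, and with two concurrent clocks so is approximation.

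## 1 Introduction

Timeouts govern retransmission, failure detection and power management, and their values have to be chosen by the designer. Brázdil et al. [4] proposed to make this choice automatically in *fixed-delay continuous-time Markov chains* (fdCTMC). Besides its exponentially distributed transitions, such a chain has an alarm clock, which is set on entering certain states and triggers a transition when it rings. The model corresponds to deterministic and stochastic Petri nets in which at most one deterministic transition is enabled at a time.

An implementation rarely knows the state of its model. A sender, for instance, cannot tell whether its message has been lost. States that look the same must therefore use the same timeout, and we speak of *partial observation*. Write $t=(t_1,\dots,t_k)$ for the vector of timeouts and $E(t)$ for the expected cost of reaching a set of goal states.

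**Problem 1 (Cost optimization [4]).** Given a set $D$ of admissible vectors and $\varepsilon>0$, find $t\in D$ with $E(t)<\inf_{t'\in D}E(t')+\varepsilon$.

For positive cost rates, [4] solves two cases. In the first, no timeouts are shared. In the second, every timeout lies in a given interval $[\underline d,\overline d]\subset(0,\infty)$, and the running time is doubly exponential in the encoding size of $\overline d$. Two questions are left open there. Can the problem under partial observation be solved without bounds? And what is the complexity of its bounded threshold version when $\overline d$ is in binary?

The following example shows what goes wrong without bounds.

**Example 1.** Events arrive at rate 1. A watchdog starts a recovery loop if no event arrives within time $t_1$. Each round of the loop consists of two waits, of lengths $t_0$ and $t_1$. The loop ends if the first wait sees no event and the second sees exactly one. The expected number of rounds is
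$$\frac{e^{-t_1}}{e^{-t_0}\cdot t_1e^{-t_1}}=\frac{e^{t_0}}{t_1}.$$
The factors $e^{-t_1}$ cancel because the watchdog and the loop share a timeout. Recovery may be extremely unlikely, but it cannot be neglected, and it is cheap only if $t_1$ is at least of order $e^{t_0}$. Chaining such components forces timeouts of non-elementary size.

**Our contribution.** We solve Problem 1 for any sharing of timeouts, any non-negative costs, and any interval constraints, including none. All numbers, including $\varepsilon$, are in binary.

1. **Unbounded optimization under partial observation.** The approximate threshold problem is in $\mathrm{NP}^{\mathrm{PosSLP}}\subseteq\mathrm{PSPACE}$, for total cost, reachability probability and long-run average cost (Theorem 1). Without bounds, Problem 1 is solvable in polynomial space, with the timeouts given by straight-line programs that may use exponentiation (Corollary 1).

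2. **Complexity of the threshold problem.** For total cost, the approximate threshold problem is NP-complete if all timeouts have finite upper bounds. It is also NP-complete without bounds if the exponential transitions taken while the clock runs form no cycles other than self-loops (Theorem 2).

3. **Limits of unbounded synthesis.** A succinct output is necessary, since near-optimal timeouts can be forced to be towers of linear height. Approximation is hard for the square-root-sum problem already with one timeout, and the exact threshold problem is undecidable (Theorem 3). With two concurrent clocks, the optimal cost cannot be approximated within any constant factor (Theorem 4). These results hold already when the cost is the elapsed time.

The algorithm rests on two observations. First, each performance measure can be computed from transient probabilities *without subtraction*. Hence only the dominant term $at^me^{-\alpha t}$ of each probability matters for large $t$, and taking logarithms gives linear constraints on the numbers $t_j$ and $\log t_j$. Second, however large a solution of these constraints is, approximate solvability is certified by one vertex and a few extreme rays of a polyhedron.

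**Related work.** Korenčiak, Kučera and Řehák [12] accelerate the unshared case of [4] by symbolic policy iteration. Baier et al. [3] treat long-run average cost and more general alarm distributions, assuming that each parameter is bounded and is set in a single state. In parametric discrete-time Markov chains, synthesis reduces to the existential theory of the reals [11]. Our objective functions are transcendental. Decidability of the real exponential field is known under Schanuel's conjecture [13], but that field does not define the oscillating terms occurring here. The approximate decision procedures of [8] need bounded domains.

Subtraction-free state elimination is due to Grassmann, Taksar and Heyman [9]. Frederiksen and Miltersen [6] used floating-point evaluation of Markov chains to approximate the values of games. The closest work to our Section 3.3 is on *integer* linear constraints with exponentiation. It goes back to Semenov [16], from whom we take the idea of separating variables by orders of magnitude. Chistikov, Mansutti and Starchak [5] put this integer problem in NP, and Hitarth, Mansutti and Shabadi [10] represent its solutions by straight-line programs. We use [5] for one part of Theorem 2. In general our coefficients are irrational, and we give a separate geometric argument.

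Undecidability of parameter synthesis is familiar from timed automata [2]. Our reductions adapt Richardson's encoding of Diophantine equations [15] and Freivalds' comparison of integers by coin tossing [7].

Section 2 fixes the model. Section 3 presents the algorithm, and Section 4 the remaining complexity results. Two technical lemmas are proved in the appendix.

## 2 Preliminaries

We write $\log$ for the binary logarithm and $\|\cdot\|$ for the maximum norm. The symbol $\mathrm{poly}$ stands for a quantity bounded by a fixed polynomial in the encoding size of the data at hand, accuracy parameters included.

**Definition 1 ([4]).** An *fdCTMC structure* is a tuple $(S,\lambda,P,S_{\mathrm{fd}},F,s_{in})$. Here $S$ is a finite set of states, $\lambda>0$ is a rate, $S_{\mathrm{fd}}\subseteq S$, $s_{in}\in S$, and $P$ and $F$ are stochastic matrices indexed by $S\times S$ and $S_{\mathrm{fd}}\times S$.

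An observation partitions $S_{\mathrm{fd}}$ into classes $1,\dots,k$, and a vector $t\in\mathbb R_{>0}^k$ gives the timeout $t_j$ to the states of class $j$.

A run starts in $s_{in}$. *Exp-delay transitions* occur at the points of a Poisson process of rate $\lambda$ and follow $P$. The clock is set to the timeout of $s\in S_{\mathrm{fd}}$ when the run starts in $s$, enters $s$ from outside $S_{\mathrm{fd}}$, or enters $s$ by a fixed-delay transition. It keeps running during exp-delay transitions inside $S_{\mathrm{fd}}$, and it is off outside $S_{\mathrm{fd}}$. When it rings, a *fixed-delay transition* is taken according to $F$.

The admissible set is
$$D=\{t\in\mathbb R_{>0}^k \mid \underline d_j\le t_j\le\overline d_j\text{ for all }j\},$$
where $\underline d_j=0$ and $\overline d_j=\infty$ are allowed. We assume $D\ne\emptyset$. All finite input numbers are rational. By rescaling time, we assume $\lambda=1$.

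**Performance measures.** A cost structure consists of goal states $G\subseteq S$, cost rates $R(s)\ge0$, and impulse costs $I_P(s,s'),I_F(s,s')\ge0$ for the two kinds of transitions. By copying the initial state, we assume $s_{in}\notin G$. A *measure* $\Phi(t)$ is one of the following:

- the expected total cost $E(t)$ before reaching $G$, where a run that misses $G$ has cost $\infty$;
- the probability of reaching $G$;
- the expected long-run average cost per time unit, for which we put $G=\emptyset$.

Let $\mathit{Val}=\inf_{t\in D}\Phi(t)$. The *approximate threshold problem* is to accept if $\mathit{Val}<x-\varepsilon$ and to reject if $\mathit{Val}>x+\varepsilon$, for given rationals $x,\varepsilon>0$. The *exact threshold problem* asks whether $\mathit{Val}<x$.

**Algebraic numbers.** A real algebraic number is given by a square-free integer polynomial and an isolating interval. We use standard properties of the logarithmic Weil height $\mathrm{ht}$, taken to base 2 [17, Ch. 3]. A root of an integer polynomial has height at most linear in the encoding size of that polynomial. Further,
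$$\mathrm{ht}(ab^{\pm1})\le \mathrm{ht}(a)+\mathrm{ht}(b),\qquad \mathrm{ht}(a\pm b)\le \mathrm{ht}(a)+\mathrm{ht}(b)+1,$$
and Liouville's inequality states that
$$\bigl|\log|a|\bigr|\le\deg(a)\,\mathrm{ht}(a)\qquad\text{for }a\neq0. \tag{1}$$

PosSLP asks whether an integer given by a circuit over $+,-,\times$ is positive. It lies in the counting hierarchy, and hence in PSPACE [1]. The next lemma follows the treatment of square roots in [1] and is proved in Appendix A.

**Lemma 1.** The sign of a number given by a circuit over $+,-,\times,/$ with real algebraic inputs can be computed in polynomial time with a PosSLP oracle.

A *program* is a circuit of this kind that may also use the constant $\ln2$ and the operation $x\mapsto2^x$.

## 3 Unbounded Optimization Under Partial Observation

**Theorem 1.** Let $\Phi$ be any of the three measures. There is a nondeterministic polynomial-time algorithm with a PosSLP oracle that, given an instance and rationals $\theta,\varepsilon>0$,

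1. has an accepting computation if $\Phi(t)\le\theta$ for some $t\in D$, and
2. outputs, on every accepting computation, a program for some $t\in D$ with $\Phi(t)\le(1+\varepsilon)\theta$.

The same holds for $1/\Phi$, which covers maximization. In particular, the approximate threshold problem is in $\mathrm{NP}^{\mathrm{PosSLP}}$.

**Corollary 1.** For total cost, finiteness of $\mathit{Val}$ is decidable in polynomial time. If $\mathit{Val}<\infty$, a program solving Problem 1 and an $\varepsilon$-approximation of $\mathit{Val}$ can be computed in space polynomial in the input size and $\log(1+\mathit{Val})$. If $\underline d_j=0$ for all $j$, this space is polynomial in the input size alone.

The proof has three steps. We express $\Phi$ by a circuit without subtraction, replace the circuit by a system of linear constraints on numbers and their logarithms, and solve that system approximately.

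### 3.1 Reduction to a Subtraction-Free Circuit

Let $A=S_{\mathrm{fd}}\setminus G$, let $P_A$ be the restriction of $P$ to $A\times A$, and put $n=2|A|$. Define
$$N=\begin{pmatrix}P_A&I\\0&I\end{pmatrix},\qquad\text{so that}\qquad e^{t(N-I)}=\begin{pmatrix}U(t)&W(t)\\0&I\end{pmatrix}$$
with $U(t)=e^{t(P_A-I)}$ and $W(t)=\int_0^tU$. The matrix $N$ is non-negative, with row sums at most 2. Hence each entry of $e^{t(N-I)}$ is either identically zero or positive for all $t>0$. We call the entries of the second kind *atoms*.

**Lemma 2.** In polynomial time one can either determine that $\Phi$ is identically $0$ or identically $\infty$, or construct a circuit for $\Phi$ with binary gates $+,\times,/$ whose inputs are positive rationals and values $p(t_j)$ of atoms $p$.

*Proof.* As in [4], cut a run into *epochs*, each starting in a non-goal state with the clock off or newly set. An epoch starting outside $S_{\mathrm{fd}}$ is a single transition. An epoch starting in $A$ lasts until the clock rings or an exp-delay transition leaves $A$. The endpoints of the epochs form a Markov chain $T$.

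For $s\in A$ of class $j$, evaluate $U$ and $W$ at $t_j$. The transition probabilities, expected cost and expected duration of the epoch are
$$T_{ss'}=\sum_{q\in A}\bigl(U_{sq}F(q,s')+[s'\notin A]\,W_{sq}P(q,s')\bigr),$$
$$c_s=\sum_{q\in A}\Bigl(W_{sq}R(q)+\sum_{s'\in S}\bigl(W_{sq}P(q,s')I_P(q,s')+U_{sq}F(q,s')I_F(q,s')\bigr)\Bigr),\qquad \tau_s=\sum_{q\in A}W_{sq}.$$
Outside $S_{\mathrm{fd}}$, these quantities are rational constants. The graph of $T$ does not depend on $t$.

Let $V$ be a set of non-goal states, from each of which $T$ can reach the complement of $V$. For $f\ge0$, consider the system
$$v_s=f_s+\sum_{s'\in V}T_{ss'}v_{s'}\qquad(s\in V). \tag{2}$$
We solve it by the method of [9]. Put $o_s=\sum_{s'\notin V}T_{ss'}$. To eliminate $q\in V$, compute
$$\sigma=o_q+\sum_{s'\in V\setminus\{q\}}T_{qs'}=1-T_{qq}>0.$$
For the remaining states $s,s'$, add $T_{sq}T_{qs'}/\sigma$ to $T_{ss'}$, add $T_{sq}o_q/\sigma$ to $o_s$, and add $T_{sq}f_q/\sigma$ to $f_s$. This gives a system of the same form with the same solution on $V\setminus\{q\}$. When only $s$ remains, $v_s=f_s/o_s$. No subtraction is used.

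Each measure reduces to (2).

- For total cost, let $V$ consist of the non-goal states reachable from $s_{in}$ in $T$, and let $f=c$. If some state of $V$ cannot reach $G$, then $E\equiv\infty$.
- For the probability of reaching a set, let $V$ consist of the other states that can reach it, and let $f_s$ be the probability of entering it in one step.
- For long-run average cost, fix a state $b$ in each bottom component $B$ of $T$. By the renewal-reward theorem, the average cost in $B$ is the expected cost of an excursion from $b$ divided by its expected duration. Both are obtained by one step from $b$ followed by (2), with $V=B\setminus\{b\}$ and $f=c$ or $f=\tau$. Weight these ratios by the probabilities of reaching the components.

Every intermediate quantity is identically zero or everywhere positive, and we can tell which while building the circuit. Delete the zero quantities. ∎

### 3.2 Linearization of the Circuit

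We need estimates of the atoms with small *relative* error on all of $(0,\infty)$.

**Lemma 3.** Let $\eta\in(0,\frac12]$ be rational. There is $K_0\le\mathrm{poly}$ with the following property. For each atom $p$, one can compute in polynomial time integers $0\le m,m'<n$, rationals $c,c'$, and a real algebraic number $\alpha$, with $1-\alpha$ an eigenvalue of $N$, such that for every integer $K\ge K_0$:

- (a) $|\log p(t)-(c+m\log t)|\le\eta$ for $0<t\le2^{-K}$.
- (b) $|\log p(x\ln2)-(c'+m'\log x-\alpha x)|\le\eta$ for $x\ge2^K$.
- (c) On $[2^{-K},2^K]$, the function $\log p$ is Lipschitz with constant $L=n3^n2^{Kn+3}$. Its value at a rational point can be computed up to $\eta$ in time polynomial in $K$ and the size of the data.

The proof is in Appendix B. The reason for (b) is that non-negativity of $N$ makes the dominant exponent real, so that every oscillating term is of lower order.

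**Definition 2.** A *log-linear system* is a system $Mz\le b$, $z\ge0$, with $M$ real algebraic and $b$ rational, together with disjoint distinguished pairs $(x_1,y_1),\dots,(x_r,y_r)$ of its variables. A solution is *$\eta$-close* if $x_i>0$ and $|y_i-\log x_i|\le\eta$ for all $i$. It is *exact* if it is $0$-close.

An $\eta$-close solution satisfies the linear inequalities without any error. We freely use variables of unrestricted sign, written as differences of non-negative ones.

**Proposition 1.** Given a circuit for $\Phi$ as in Lemma 2 and rationals $\theta>0$ and $\varepsilon\in(0,1]$, a nondeterministic polynomial-time procedure produces a rational $\eta\in(0,\frac12]$ and a log-linear system such that:

1. If $\Phi(t)\le\theta$ for some $t\in D$, then some branch produces a system with an exact solution.
2. On every branch, each $\eta$-close solution yields, by a program of polynomial size, some $t\in D$ with $\Phi(t)\le(1+\varepsilon)\theta$.

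*Proof.* Let the circuit have $g$ gates. Choose $\eta$ with $1/\eta$ an integer such that $\gamma:=2^g(n+2)\eta\le\varepsilon/3$. Choose $K\ge K_0$, with $K\le\mathrm{poly}$, such that all positive finite bounds $\underline d_j,\overline d_j$ lie in $[2^{-K},2^{K-1}]$. Each node $v$ of the circuit gets a variable $z_v$, which will approximate the logarithm of its value.

*Inputs.* For a constant input, set $z_v$ to a rational $\eta$-approximation of its logarithm. For each timeout, guess one of three regimes and treat all inputs $v=p(t_j)$ accordingly.

- *Short*, allowed if $\underline d_j=0$. Introduce $w_j\le-K$, representing $t_j=2^{w_j}$. Require $z_v=c+mw_j$.
- *Medium.* Guess a rational $\tilde t_j\in[2^{-K},2^K]\cap[\underline d_j,\overline d_j]$ of polynomial size. Set $z_v$ to a rational $\eta$-approximation of $\log p(\tilde t_j)$.
- *Long*, allowed if $\overline d_j=\infty$. Introduce a distinguished pair $(x_j,y_j)$ with $x_j\ge2^K$, representing $t_j=x_j\ln2$. Require $z_v=c'+m'y_j-\alpha x_j$.

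*Gates.* For a product or quotient $v$ of $u$ and $u'$, require $z_v=z_u\pm z_{u'}$.

For a sum, we use the function $\psi(\xi)=\log(1+2^{-\xi})$. It is positive, decreasing and 1-Lipschitz, and $\psi(1/\eta)\le\eta$. Guess an order $u,u'$ of the two arguments and an integer $0\le h\le\eta^{-2}$. Compute a rational $\eta$-approximation $\beta$ of $\psi(h\eta)$, and require
$$h\eta\le z_u-z_{u'}\le(h+1)\eta,\qquad z_v=z_u+\beta,$$
omitting the upper bound if $h=\eta^{-2}$. Every pair of argument values is covered by some guess, and the constraints imply
$$|z_v-\log(2^{z_u}+2^{z_{u'}})|\le2\eta .$$

*Output.* Require $z_{out}\le\tilde\theta$, for a rational $\tilde\theta\in[\log\theta+\gamma,\ \log\theta+2\gamma]$.

*Error bound.* Suppose that $z$ satisfies the input and gate constraints and that $|y_j-\log x_j|\le\eta$ for all long $j$. Let $t$ have the represented short and long coordinates, and medium coordinates in $[2^{-K},2^K]$ within $\eta/L$ of $\tilde t_j$.

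By Lemma 3, each input variable is within $(n+2)\eta$ of the logarithm of the true value at $t$. Each gate at most doubles the error bound. For sums, this holds because $\log(2^a+2^b)$ is 1-Lipschitz in the maximum norm. Thus
$$|z_{out}-\log\Phi(t)|\le\gamma. \tag{3}$$

For claim 1, call $t_j$ short if $t_j<2^{-K}$, long if $t_j>2^K$, and medium otherwise. By the choice of $K$, these regimes are allowed. Take $w_j=\log t_j$, or $x_j=t_j/\ln2$ and $y_j=\log x_j$, or $\tilde t_j$ within $\eta/L$ of $t_j$, respectively. Compute the values $z_v$ in topological order, making at each sum a guess that covers its arguments. By (3), the output constraint holds.

For claim 2, take the represented vector $t$, with $t_j=\tilde t_j$ in the medium regime. It lies in $D$ by the choice of $K$. By (3), $\Phi(t)\le2^{3\gamma}\theta\le(1+\varepsilon)\theta$. ∎

The coefficients $\alpha$ are kept exact, since they multiply variables for which there is no elementary bound.

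### 3.3 Solving Log-Linear Systems

**Proposition 2.** There is a nondeterministic polynomial-time algorithm with a PosSLP oracle that, given a log-linear system and a rational $\eta\in(0,\frac12]$, has an accepting computation if the system has an exact solution. Every accepting computation outputs a program for an $\eta$-close solution.

The idea is to sort the $x_i$ and look at consecutive ratios. Moderate ratios can be guessed. A huge ratio can occur only if the polyhedron has a ray that increases the larger variable while leaving the smaller ones fixed. Moving along that ray then lets us give the variable exactly the value it needs.

*Proof.* Add a pair $(x_0,y_0)$ with the constraints $x_0=1$ and $y_0=0$. Let $\nu$ be the total number of variables, and put $\kappa=\eta/(6r+6)$. Note that $\kappa\le\log(1+\kappa)\le2\kappa$. For $1\le i\le r$, define the linear form
$$\sigma_i=\sum_{l<i}x_l+\sum_{l\le i}y_l .$$

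*The algorithm.* Let $\Lambda\le2^{\mathrm{poly}}$ be the integer specified below.

1. Guess a renumbering of the pairs $1,\dots,r$ and a number $\Delta\in\{1,\Lambda,\dots,\Lambda^r\}$. Put $\Gamma=\Lambda\Delta$ and $B=2^{\Gamma/4}$.
2. Declare each $i\in\{1,\dots,r\}$ *wide* or *narrow*. For wide $i$, add the constraint $y_i\ge y_{i-1}+\Gamma$. For narrow $i$, guess an integer $0\le h\le\Delta/\kappa$, compute a rational $\beta$ within $\kappa$ of $h\log(1+\kappa)$, and add
$$(1+\kappa)^hx_{i-1}\le x_i\le(1+\kappa)^{h+1}x_{i-1},\qquad|y_i-y_{i-1}-\beta|\le3\kappa. \tag{4}$$
Let $\Pi\subseteq\mathbb R_{\ge0}^\nu$ be the resulting polyhedron.
3. Guess a vertex $v_0$ of $\Pi$ and check that $\|v_0\|\le B$.
4. For each wide $i$, guess a generator $v_i$ of an extreme ray of the recession cone of $\Pi$, and check that
$$x_i(v_i)=1,\qquad\sigma_i(v_i)=0,\qquad\|v_i\|\le B. \tag{5}$$

The algorithm accepts if all checks succeed.

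Vertices and rays are guessed through their sets of tight constraints, computed by Gaussian elimination, and tested for membership. The integers $h$ and $\Gamma$ have polynomially many bits, so repeated squaring gives small circuits for $(1+\kappa)^h$ and $B$. By Lemma 1, the algorithm runs in polynomial time with the oracle.

*Choice of $\Lambda$.* All entries of the constraint matrix of $\Pi$ lie in the field generated by the entries of $M$, which has degree at most $2^{\mathrm{poly}}$. They have height at most $2^{\mathrm{poly}}\Delta$. So do the minors, each being a sum of at most $\nu!$ products of at most $\nu$ entries. Here the polynomials do not depend on $\Lambda$, because $\Gamma$ occurs only on right-hand sides.

By (1), we can therefore fix an integer $\Lambda_0$ with $\nu\le\Lambda_0\le2^{\mathrm{poly}}$, depending only on the input, such that for all guesses:

- every non-zero minor has absolute value in $[2^{-\Lambda_0\Delta},2^{\Lambda_0\Delta}]$;
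- every right-hand side has absolute value at most $\Lambda_0\Gamma$.

Put $\Lambda=2^{10}\Lambda_0$. Then $\Gamma\ge2^{10}\nu\geq 2^{10}r$ and
$$\nu\Lambda_0\Gamma\,2^{2\Lambda_0\Delta}\le\Gamma^3\,2^{\Gamma/512}\le B .$$
Cramer's rule now gives two facts.

- (V) Every vertex of $\Pi$ has norm at most $B$.
- (R) On every extreme ray of the recession cone, the ratio of any two non-zero coordinates is at most $B$.

For (R), recall that such a ray is spanned by the vector of signed maximal minors of $\nu-1$ independent rows.

*Completeness.* Let $z^*$ be an exact solution, numbered so that $0=y_0^*\le y_1^*\le\dots\le y_r^*$. There are $r$ gaps $\delta_i=y_i^*-y_{i-1}^*$. Hence one of the $r+1$ disjoint intervals $(\Lambda^j,\Lambda^{j+1})$, $0\le j\le r$, contains no gap. Take it as $(\Delta,\Gamma)$.

Declare $i$ wide if $\delta_i\ge\Gamma$. Otherwise $\delta_i\le\Delta$, and we take $h=\lfloor\delta_i/\log(1+\kappa)\rfloor$. Then $z^*\in\Pi$. Being a non-empty polyhedron in the non-negative orthant, $\Pi$ has a vertex, and step 3 succeeds by (V).

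Fix a wide $i$. Suppose that every extreme ray $\rho$ with $x_i(\rho)>0$ has $\sigma_i(\rho)>0$. By (R), every extreme ray then satisfies $x_i(\rho)\le B\sigma_i(\rho)$. Write $z^*$ as a convex combination of vertices plus a non-negative combination of extreme rays. All these vectors are non-negative, so (V) gives
$$x_i^*\le B\,(1+\sigma_i(z^*)).$$
On the other hand, $x_{i-1}^*\le2^{-\Gamma}x_i^*$. Since $y_i^*\ge\Gamma$, we also have $y_i^*\le2^{y_i^*/2}\le2^{-\Gamma/2}x_i^*$. Therefore
$$1+\sigma_i(z^*)\le(r+1)x_{i-1}^*+ry_i^*\le(2r+1)2^{-\Gamma/2}x_i^* .$$
Together these inequalities give $2^{\Gamma/4}\le2r+1$, which is false. So some extreme ray has $x_i>0$ and $\sigma_i=0$. Scaled to $x_i=1$, it satisfies (5) by (R).

*Soundness.* Consider an accepting computation. Starting from $z=v_0$, we process $i=1,\dots,r$ in turn. We maintain $z\in\Pi$ and, after stage $i$,
$$1=x_0\le\dots\le x_i,\qquad|y_l-\log x_l|\le6\kappa l\ \ (l\le i),\qquad\|z\|\le(i+1)Bx_i. \tag{6}$$
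This holds for $i=0$.

If $i$ is narrow, leave $z$ unchanged. By (4), we have $x_i\ge x_{i-1}$, and both $\log(x_i/x_{i-1})$ and $y_i-y_{i-1}$ are within $3\kappa$ of $\beta$. This gives (6).

If $i$ is wide, the invariant for $i-1$ gives
$$2^{y_i}\ge2^{\Gamma}2^{y_{i-1}}\ge2^{\Gamma-1}x_{i-1}\ge iBx_{i-1}\ge\|z\|\ge x_i .$$
Thus $\mu=2^{y_i}-x_i$ is non-negative. Replace $z$ by $z+\mu v_i\in\Pi$. As $v_i\ge0$ and $\sigma_i(v_i)=0$, this changes neither $x_0,\dots,x_{i-1}$ nor $y_0,\dots,y_i$. The new value of $x_i$ is exactly $2^{y_i}$, which is at least $x_{i-1}$ and at least $\mu$. The new norm is at most $iBx_{i-1}+B\mu\le(i+1)Bx_i$. So (6) holds again.

The final vector is an $\eta$-close solution. Its construction is a program of polynomial size with at most $r$ exponentiations. ∎

### 3.4 The Algorithm for Theorem 1

Apply Lemma 2. The cases $\Phi\equiv0$ and $\Phi\equiv\infty$ are trivial. Otherwise, assuming without loss of generality that $\varepsilon\le1$, run Proposition 1 and then Proposition 2. For $1/\Phi$, first add a division gate to the circuit. For the approximate threshold problem, use $\theta=x$ and relative error $\varepsilon/x$. This proves Theorem 1. ∎

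*Proof of Corollary 1.* Finiteness is decided by Lemma 2. Try $\theta=\varepsilon/4,\,2\varepsilon/4,\,3\varepsilon/4,\dots$ with relative error $\varepsilon/(4\theta)$. For each value, simulate all branches and oracle calls in polynomial space. The first accepted $\theta$ is at most $\mathit{Val}+\varepsilon/4$, and its output satisfies
$$\mathit{Val}\le E(t)\le\theta+\varepsilon/4\le\mathit{Val}+\varepsilon/2 .$$

Now suppose that all $\underline d_j=0$, and consider $t_j=\min(1,\overline d_j)$. Keeping only the first non-zero term of the series for $e^{t_jN}$ shows that every atom is at least $2^{-\mathrm{poly}}$ there. So from every reachable state, $G$ is reached within $|S|$ epochs with probability at least $2^{-\mathrm{poly}}$. Each epoch has expected cost at most $2^{\mathrm{poly}}$. Hence $\mathit{Val}\le2^{\mathrm{poly}}$. ∎

## 4 Complexity of the Threshold Problem

**Theorem 2.** For each of the three measures, the approximate threshold problem is in NP in either of the following cases:

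1. all $\overline d_j$ are finite;
2. all eigenvalues of $P_A$ are rational, as happens when the graph of $P_A$ has no cycles other than self-loops.

For total cost it is NP-complete in both cases, and in case 2 already without bounds.

An *expected-time instance* is a total-cost instance in which all cost rates are 1, all impulse costs are 0, and $D=\mathbb R_{>0}^k$. Put $\mathrm{tower}(1)=2$ and $\mathrm{tower}(h+1)=2^{\mathrm{tower}(h)}$.

**Theorem 3.** The following hold for expected-time instances.

1. For every $k\ge3$, there is an instance with $O(k)$ states, $k+1$ timeouts and probabilities from a fixed finite set, in which $\mathit{Val}$ is attained and every $t$ with $E(t)\le\mathit{Val}+1$ has $\|t\|\ge\mathrm{tower}(k-2)$.
2. Deciding $\sum_i\sqrt{a_i}>b$, for positive integers $a_i,b$ in binary, reduces in polynomial time to the approximate threshold problem with one timeout.
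3. The exact threshold problem is undecidable, even for some fixed number of timeouts.

The last theorem concerns the extension of the model by a second clock, defined in Section 4.3.

**Theorem 4.** Let $c>1$. No algorithm, given a two-clock expected-time instance and an integer $x\ge1$, distinguishes $\mathit{Val}\le x$ from $\mathit{Val}\ge cx$. This holds even for some fixed number of timeouts.

### 4.1 NP Membership

In case 1 of Theorem 2, no timeout is long. The system of Proposition 1 is then a rational linear program without distinguished pairs, and its feasibility can be checked in polynomial time.

In case 2, all coefficients $\alpha$ are rational. We use [5, Theorem 1]: deciding whether a system of linear inequalities, with integer coefficients, in integer variables $e$ and their powers $2^e$ has a solution is in NP.

Put $\kappa=\eta/6$. For each distinguished pair $(x,y)$, guess a multiple $a\in[1,2]$ of $\kappa$ and compute a rational $\beta$ within $\kappa$ of $\log a$. Introduce an integer variable $e\ge0$, and add
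$$a2^e\le x\le(a+\kappa)2^e,\qquad|y-e-\beta|\le3\kappa .$$
Every exact solution satisfies these constraints for some $a$ and $e$. Conversely, they imply $|y-\log x|\le\eta$.

Clear denominators. For fixed values of the variables $e$, we have a polyhedron in the non-negative orthant. Its right-hand sides are integers, and its integer constraint matrix does not depend on these values. If it is non-empty, it has a vertex, whose coordinates have the absolute value of a minor as a common denominator. Guess this denominator, which has polynomially many bits, and take the numerators as integer variables. Now [5] applies. ∎

### 4.2 Lower Bounds for One Clock

We build expected-time instances from a few components. The goal is entered after the last component.

A *pause* is a state outside $S_{\mathrm{fd}}$ with a self-loop. Its expected duration can be any rational number at least 1.

A *probe* is given by a timeout $t_j$, a rational substochastic matrix $H$ on a set of phases, and a designated phase $h$. We require that the chain with generator $H-I$, started in phase 1, dies after expected time at most 2.

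The probe runs this chain with the clock set to $t_j$. If the clock rings, the probe records *success* if the current phase is $h$ and *failure* otherwise. It then continues in a copy of the same phase outside $S_{\mathrm{fd}}$. Death before the ring counts as failure. After death comes a pause, chosen so that the expected duration of the whole probe is exactly 3. This duration does not depend on $t_j$, and the success probability is $(e^{t_j(H-I)})_{1h}$. Because of the final pause, the next probe sets the clock afresh.

In particular, $H=(0)$ gives success probability $e^{-t_j}$. The matrix $H=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ with $h=2$ gives $t_je^{-t_j}$.

A *test* $X$ runs a fixed sequence of probes and pauses to its end, and succeeds if all its probes succeed. Write $p_X$ for its success probability and $\tau_X$ for its expected duration. The *ratio gadget* $(X,Y)$ runs $X$ and, if $X$ succeeds, repeats $Y$ until it succeeds. By Wald's identity, its expected duration is
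$$\tau_X+\tau_Y\,p_X/p_Y. \tag{7}$$

**NP-hardness in Theorem 2.** Hardness with bounds is shown in [4]. The following argument covers both cases.

Take a graph with $m$ edges, with one timeout per vertex. For each edge $\{i,j\}$, run the probes $e^{-t_i}$ and $e^{-t_j}$. Then pause for expected time 1 if their outcomes differ, and 2 otherwise. Now $8m-E(t)$ is the expected size of a random cut whose first side contains each vertex $i$ independently with probability $e^{-t_i}$.

Without bounds, $8m-\mathit{Val}$ is thus the size of a maximum cut. Imposing the bounds $[1/(16m),16m]$ changes $\mathit{Val}$ by at most $1/8$. So in both settings, the threshold $x=8m-c+\frac12$ with $\varepsilon=\frac14$ decides whether there is a cut of size at least $c$. ∎

**Proof of Theorem 3(1).** Use timeouts $t_0,\dots,t_k$. For $1\le i\le k$, let $X_i$ consist of the probe $e^{-t_i}$ and a pause of expected duration 3. Let $Y_i$ consist of the probes $e^{-t_{i-1}}$ and $t_ie^{-t_i}$. Run all the gadgets $(X_i,Y_i)$ and $(Y_i,X_i)$. By (7),
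$$E(t)=\sum_{i=1}^k\bigl(12+6(\rho_i+\rho_i^{-1})\bigr),\qquad\text{where }\rho_i=e^{t_{i-1}}/t_i .$$
Hence $\mathit{Val}=24k$, attained exactly when $t_i=e^{t_{i-1}}$ for all $i$.

If $E(t)\le24k+1$, then $\rho_i+\rho_i^{-1}\le13/6$, and so $t_i\ge\frac23e^{t_{i-1}}$. This gives $t_1>0.66$, $t_2>1.28$ and $t_3>2$. Since $\frac23e^t\ge2^t$ for $t\ge2$, we obtain $t_k\ge\mathrm{tower}(k-2)$. ∎

**Proof of Theorem 3(2).** Given $a_1,\dots,a_m,b$, put $q=2\max(a_1,\dots,a_m,b)$. All probes use the same timeout $t$. Let $X$ consist of one probe with $H=(b/q)$ and $m-1$ probes with $H=(0)$. Let $Y$ consist of a pause of expected duration $3m$ and the $m$ probes with $H=\frac1q\left(\begin{smallmatrix}0&1\\a_i&0\end{smallmatrix}\right)$ and $h=1$. The gadget $(X,Y)$ has
$$E(t)=3m+6m\,\frac{e^{bt/q}}{\prod_i\cosh(\sqrt{a_i}\,t/q)} .$$
If $\sum_i\sqrt{a_i}>b$, the fraction tends to 0 as $t\to\infty$, and $\mathit{Val}=3m$. Otherwise the fraction is always at least 1, and $\mathit{Val}\ge9m$. ∎

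**Proof of Theorem 3(3).** For some fixed $k$, it is undecidable whether an integer polynomial $p(\xi_1,\dots,\xi_k)$ has a zero in non-negative integers [14]. Let $\hat p(\xi_0,\dots,\xi_k)$ be its homogenization, of degree $d$.

By bounding partial derivatives, compute an integer polynomial $J$ such that $J(\xi)\ge1$ and $|\hat p(\xi)-\hat p(\xi')|\le J(\xi)\|\xi-\xi'\|$ whenever $\xi\ge0$ and $\|\xi-\xi'\|\le1$. In the spirit of [15], put
$$f(\xi)=\hat p(\xi)^2+(\xi_0-3)^2+4J(\xi)^2\sum_{i=0}^k\sin^2\xi_i-\tfrac14 .$$

If $p(n_1,\dots,n_k)=0$, then $f(\pi,\pi n_1,\dots,\pi n_k)<0$. By continuity, $f$ is negative at some positive vector.

Conversely, let $f(\xi)<0$ with $\xi$ positive. Then $|\sin\xi_i|<1/(4J(\xi))$, so $\xi_i$ is within $1/(2J(\xi))$ of $\pi n_i$ for some integer $n_i\ge0$. Since $|\xi_0-3|<\frac12$, we have $n_0=1$. Thus $|\pi^dp(n_1,\dots,n_k)|\le|\hat p(\xi)|+\frac12<1$, and $p$ has a zero.

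It remains to realize $f$. Let $H$ be half of the permutation matrix of the cycle $1\to2\to3\to4\to1$. The success probabilities for $h=2$ and $h=4$ differ by $e^{-t}\sin(t/2)$. We also have the probes $e^{-t}$ and $te^{-t}$. Expanding into monomials, we can therefore write, for a sufficiently large integer $d'$,
$$f(t/2)\prod_{i=0}^ke^{-d't_i}=\sum_lc_l\,p_{X_l}(t)$$
with rationals $c_l$ and tests $X_l$.

Put $c=1+\max_l|c_l|$. Run the tests in sequence. After $X_l$, pause for expected time $c+c_l$ on success and $c$ on failure. Then
$$E(t)=x+f(t/2)\prod_ie^{-d't_i}$$
for the rational constant $x=\sum_l(\tau_{X_l}+c)$. So $\mathit{Val}<x$ if and only if $p$ has a zero. ∎

### 4.3 Two Concurrent Clocks

A *two-clock fdCTMC* has sets $S^1_{\mathrm{fd}},S^2_{\mathrm{fd}}$ and matrices $F^1,F^2$. Each pair $(i,s)$ with $s\in S^i_{\mathrm{fd}}$ is assigned one of the timeouts $t_1,\dots,t_k$.

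Clock $i$ is set when the run starts in $S^i_{\mathrm{fd}}$, enters it from outside, or is in it just after clock $i$ has rung. Otherwise it keeps running as long as the run stays in $S^i_{\mathrm{fd}}$. Its ring triggers a transition according to $F^i$. If both clocks expire together, clock 2 rings first.

**Proof of Theorem 4.** For timeouts $a,b$, define the *count* $[a:b]=\lfloor a/b\rfloor$. We first show that solvability of systems of linear equations between counts is undecidable.

By [14], there is a fixed system of equations of the forms $X=1$, $X=w$, $X+Y=Z$ and $XY=Z$ whose solvability in positive integers is undecidable as a function of the integer $w\ge1$. Represent each unknown as $1+[a:b]$, using two fresh timeouts. Replace each equation $XY=Z$, using six fresh timeouts, by
$$[a_1:a_2]=X,\qquad[a_2:a_3]=Y,\qquad[a_1:a_3]=Z,$$
$$[b_1:b_2]+1=X,\qquad[b_2:b_3]+1=Y,\qquad[b_1:b_3]+1=Z .$$
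The first line implies $a_1/a_3\ge XY$, hence $Z\ge XY$. The second implies $b_1/b_3<XY$, hence $Z\le XY$. Conversely, if $Z=XY$, take the consecutive ratios to be $X+\zeta,\,Y+\zeta$ in the first line and $X-\zeta,\,Y-\zeta$ in the second, for small $\zeta>0$.

We obtain a fixed number $m$ of equations $L=L'$ in a fixed number of timeouts. Each side is a sum of counts and a non-negative integer.

Fix a rational $\beta$ with $0<\beta\le1/(4cm)$. A *counting probe* sets clock 1 to $a$ and clock 2 to $b$. Whenever clock 2 rings, it is set to $b$ again, and a failure is recorded with probability $1-\beta$. When clock 1 rings, the probe moves to an exit state that lies only in $S^1_{\mathrm{fd}}$ and has timeout $a$. The next ring ends the probe, so that the following component starts with fresh clocks. All exp-delay transitions of the probe are self-loops. It takes time $2a$ and succeeds with probability $\beta^{[a:b]}$.

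For a side $L$ with constant term $L_0$, run the counting probes of its counts and then a pause of expected duration 1. On leaving the pause, record a failure with probability $1-\beta^{L_0}$. This test succeeds with probability $\beta^L$. Its expected duration is at least 1 and tends to 1 as $t\to0$. For each equation, run the ratio gadgets of its two sides in both directions.

If $t$ satisfies all the equations, so does every positive multiple of $t$. Scaling $t$ towards 0 and using (7) gives $\mathit{Val}\le4m$. If no $t$ satisfies them, then for every $t$ some gadget has $p_X/p_Y\ge1/\beta$, and so $\mathit{Val}\ge4cm$. Take $x=4m$. ∎

## 5 Conclusions

Approximate timeout synthesis for fixed-delay CTMC is solvable without full observation, without bounds on the timeouts, and without positive cost rates. Without bounds, it takes polynomial space, even though the timeouts may have non-elementary size. With finite upper bounds, the approximate threshold problem for total cost is NP-complete. In the unbounded setting, both remaining restrictions, to approximation and to a single clock, are necessary for decidability.

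We have not determined the exact complexity of the general approximate threshold problem. It is NP-hard and lies in $\mathrm{NP}^{\mathrm{PosSLP}}$. By Theorem 3, removing the oracle would put the square-root-sum problem in NP.

## A Proofs for Section 2

**Proof of Lemma 1.** By keeping numerators and denominators separately, we may assume that the circuit has no divisions. Its value $\xi$ has degree and height at most $2^{\mathrm{poly}}$. By (1), there is $q\le\mathrm{poly}$ such that $\xi=0$ or $|\xi|\ge\delta:=2^{-2^q}$.

Enlarge $q\geq 1$ so that the circuit is also $(1/\delta)$-Lipschitz on the unit ball around its inputs. Approximating the inputs within $\delta^4$ then approximates $\xi$ within $\delta/4$.

Each input $\zeta$ is a simple root of a given integer polynomial $f$. We have $|f'(\zeta)|\ge2^{-\mathrm{poly}}$ by (1), and $|f''|\le2^{\mathrm{poly}}$ within distance 1 of $\zeta$. So polynomially many bisection steps give a starting point from which Newton's iteration converges quadratically. Polynomially many Newton steps, recorded as a circuit, give a rational number within $\delta^4$ of $\zeta$.

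Substitute these circuits for the inputs, clear denominators, and use PosSLP to compare the result with $\pm\delta/2$. ∎

## B Proofs for Section 3

**Proof of Lemma 3.** Fix an atom $p$, and let $u_i\in[0,2^i]$ be the corresponding entry of $N^i$. Then
$$p(t)=e^{-t}\varphi(t),\qquad\varphi(t)=\sum_{i\ge0}u_i\frac{t^i}{i!} .$$

*(a) Short delays.* Let $m$ be the least index with $u_m>0$. It is the length of a shortest path in the graph of $N$, so $m<n$ and $a:=u_m/m!\ge2^{-\mathrm{poly}}$. For $t\le1$, we have $at^m\le\varphi(t)\le at^m+e^2t^{m+1}$. Hence
$$|\ln p(t)-\ln(at^m)|\le(1+e^2/a)\,t .$$
Take $c$ within $\eta/2$ of $\log a$. Then (a) holds for a sufficiently large $K_0\le\mathrm{poly}$.

*(b) Long delays.* The Laplace transform of $p$ is an entry of $((z+1)I-N)^{-1}$. We can compute it in polynomial time as a quotient $f/g$ of coprime integer polynomials of degree at most $n$. For large $|z|$,
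$$f(z)/g(z)=\sum_{i\ge0}u_i(z+1)^{-i-1} .$$
Put $\rho=\limsup_iu_i^{1/i}$. Every pole $\zeta$ satisfies $|\zeta+1|\le\rho$.

Moreover, $\zeta_0=\rho-1$ is a pole. If $\rho>0$, this follows from Pringsheim's theorem: a power series with non-negative coefficients is singular at the positive point of its circle of convergence. If $\rho=0$, then $-1$ is the only possible pole of the non-zero proper fraction $f/g$.

It follows that $\zeta_0$ is the largest real root of $g$, and that every other pole has strictly smaller real part. Put $\alpha=-\zeta_0$, so that $1-\alpha=\rho$ is an eigenvalue of $N$. Let $m'+1$ be the order of the pole $\zeta_0$.

Partial fractions give an expansion $p(t)=\sum_{\zeta,l}a_{\zeta,l}\,t^le^{\zeta t}$ with at most $n$ terms. The coefficient of the dominant term is
$$a':=a_{\zeta_0,m'}=(m'+1)\,f(\zeta_0)/g^{(m'+1)}(\zeta_0)\ne0 .$$
It is positive because $p$ is.

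The coefficients belonging to a pole $\zeta$ solve a triangular linear system of order at most $n$, whose entries come from the Taylor coefficients of $f$ and $g$ at $\zeta$. By Cramer's rule, each is a quotient of two polynomials in $\zeta$ with polynomial degree and rational coefficients of polynomial size. Thus the numbers $a_{\zeta,l}$ have polynomial degree and height. So do the gaps $\zeta_0-(\zeta+\bar\zeta)/2$. By (1), all non-zero ones among these numbers have absolute value in $[2^{-H},2^H]$, for some $H\le\mathrm{poly}$.

For $t\ge1$, using $e^{-\xi}\le(n+1)!/\xi^{n+1}$, we get
$$\left|\frac{p(t)}{a't^{m'}e^{-\alpha t}}-1\right|\le n2^{2H}\max\bigl(t^{-1},\ t^ne^{-2^{-H}t}\bigr)\le\frac{n\,(n+1)!\,2^{H(n+3)}}{t}.$$
Substitute $t=x\ln2$, and take $c'$ within $\eta/2$ of $\log a'+m'\log\ln2$. Then (b) holds for a sufficiently large $K_0\le\mathrm{poly}$.

The numbers $\zeta_0$ and $m'$ are found by square-free factorization and root isolation. Since $|f(\zeta_0)|$ and $|g^{(m'+1)}(\zeta_0)|$ are at least $2^{-\mathrm{poly}}$, polynomially many bits of $\zeta_0$ suffice to compute $c'$.

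*(c) Medium delays.* The eigenvalues of $N$ have modulus at most 2, so the coefficients of its characteristic polynomial have absolute value at most $3^n$. The Cayley–Hamilton theorem and non-negativity give $u_i\le3^n\sum_{h=1}^nu_{i-h}$ for $i\ge n$. Since $(i-1)!\ge(i-h)!$,
$$0\le t\varphi'(t)\le n\varphi(t)+\sum_{i>n}\frac{u_it^i}{(i-1)!}\le\Bigl(n+3^n\sum_{h=1}^nt^h\Bigr)\varphi(t).$$
On $[2^{-K},2^K]$, this gives $|(\ln p)'|\le1+n2^K+n3^n2^{K(n-1)}$, and hence $|(\log p)'|\le L$.

To evaluate $\log p(t)=\log\varphi(t)-t\log e$, put $\tau=2^{-K}t\in[2^{-2K},1]$. From here on, $\mathrm{poly}$ may also depend polynomially on $K$. The non-zero entries of $e^{\tau N}$ are at least $2^{-\mathrm{poly}}$. So a Taylor polynomial of polynomial degree has the same zero pattern and approximates their logarithms within $\delta=\eta2^{-K-2}$.

Square this matrix $K$ times in floating-point arithmetic, with enough mantissa bits that each squaring introduces a logarithmic rounding error of at most $\delta$. All numbers are non-negative, so a squaring at most doubles the existing logarithmic error. The final error is at most $2^{K+1}\delta=\eta/2$.

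Mantissas and binary exponents have polynomially many bits throughout. It remains to compute the logarithm of the relevant entry and the number $t\log e$, each up to $\eta/4$. ∎
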